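# Approximate Policy Iteration with State-Independent Mixing: The Optimal Error Bound and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotone weighted sup-norm contraction models with modulus $\alpha$, approximate policy iteration has asymptotic error at most $\eta/(1-\alpha)^2$, where $\eta$ measures the error of one iteration. We determine how far this worst-case bound can be lowered by *mixing methods*. These evaluate only stationary randomized policies that are formed, with state-independent weights, from the policies generated so far. The weights may be chosen with exact knowledge of the problem.

We show that the uniform mixture of the last $W$ policies has asymptotic error at most

$$\frac{\eta}{1-\alpha}+\frac{W+1}{2W}\,\frac{\alpha\eta}{(1-\alpha)^2}.$$

No method that mixes at most $W$ policies at a time can guarantee less in a number of iterations independent of the problem size. Thus in this regime mixing gains at most a factor of two. On a fixed finite problem, a mixing method can eventually reach error $\eta/(1-\alpha)$. However, for all $\alpha$ near 1 and all large $N$, we construct a discounted problem with at most $N$ states and two controls per state on which every mixing method can be held at error $c\eta/(1-\alpha)^2$ or more for $e^{cN}$ iterations. Here $c>0$ is a small absolute constant. The results carry over to stochastic shortest path problems where all policies are proper.

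## 1. INTRODUCTION

Two error bounds describe approximate policy iteration (PI). Suppose that policies are evaluated within $\delta$ and improved within $\epsilon$, and let

$$\eta=\epsilon+2\alpha\delta.$$

Then the generated policies satisfy

$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le\frac{\eta}{(1-\alpha)^2}.\tag{1.1}$$

If they converge, their limit $\bar\mu$ satisfies

$$\|J_{\bar\mu}-J^*\|\le\frac{\eta}{1-\alpha}.\tag{1.2}$$

The first bound was given for discounted Markovian decision problems (MDP) by Bertsekas and Tsitsiklis [BeT96]. Bertsekas [Ber12] (Props. 5.3 and 5.5) proves both for abstract models based on weighted sup-norm contractions. The two bounds suggest that one might move from (1.1) toward (1.2) by damping the oscillation of the policies. The usual way to do this is to mix each new policy with earlier ones, as in the conservative PI method of Kakade and Langford [KaL02] and the variants compared by Scherrer [Sch14].

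The known tightness results for (1.1) concern particular algorithms. They are given in [BeT96] (Example 6.4) for PI, by Scherrer and Lesner [ScL12] for value iteration, and by Lesner and Scherrer [LeS13] for optimistic PI and its periodic variants. Xi and Xie [XiX26] obtain a related result for fitted Q-iteration with sampling errors. Russo [Rus20] shows that with state aggregation, small steps combined with on-policy state weights remove a factor $1/(1-\alpha)$, while on-policy weights alone do not. To our knowledge, the best guarantee obtainable by mixing under the error model of (1.1) has not been determined.

In this paper we determine it. We allow any rule for choosing state-independent mixing weights, and we obtain three results.

(a) Keeping equal weights on the last $W$ policies lowers (1.1) by a factor that tends to $2/(2-\alpha)$ as $W\to\infty$ (Section 3).

(b) For each $W$, the resulting bound is exactly optimal among methods that mix at most $W$ policies at a time, if the number of iterations may not depend on the size of the problem (Section 4).

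(c) With $N$ states and two controls per state, a mixing method that knows the problem attains (1.2) within $2^N$ iterations. For $\alpha$ near 1, exponentially many iterations are necessary in the worst case to improve (1.1) by more than an absolute constant factor (Section 5).

The lower bounds apply to mixing methods and not to all algorithms. An error of order $1/(1-\alpha)$ can be obtained by evaluating periodic policies with a long period [ScL12]. It can also be obtained by deciding at each state, from Q-factor estimates, whether to accept the new control, as shown by Weisz, György, Kozuno, and Szepesvári [WGK22]. Our results show that no stepsize or reweighting rule is an efficient substitute for these devices.

## 2. A FRAMEWORK FOR MIXING METHODS

We use the model of [Ber12]. There is a state space $X$, a control set $U(x)$ for each $x\in X$, and a set $\mathcal M$ of policies, i.e., functions $\mu$ with $\mu(x)\in U(x)$. For a positive function $v$, let $B(X)$ be the space of functions $J$ with finite norm $\|J\|=\sup_x|J(x)|/v(x)$. A given mapping $H$ defines

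$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$

**Assumption 2.1: (Contraction and Monotonicity)** The mappings $T$ and $T_\mu$ map $B(X)$ into itself. For some $\alpha\in(0,1)$, and all $\mu\in\mathcal M$, $J,J'\in B(X)$, and $\zeta\ge0$,

$$J'\le J+\zeta v\quad\Rightarrow\quad T_\mu J'\le T_\mu J+\alpha\zeta v.\tag{2.1}$$

The fixed points of $T$ and $T_\mu$ are denoted by $J^*$ and $J_\mu$. Our upper bounds hold under this assumption. Our lower bounds use ordinary $\alpha$-discounted MDP, with $v\equiv1$.

A *mixture* $\nu$ of policies $\mu^0,\dots,\mu^k$ is specified by probabilities $p_0,\dots,p_k$, and has the mapping

$$T_\nu=\sum_{a=0}^kp_aT_{\mu^a}.$$

In an MDP, it is the stationary policy that draws the index $a$ afresh at each stage. Since $T_\nu$ satisfies (2.1), it has a unique fixed point $J_\nu$. We call $\|J_\nu-J^*\|$ the *error* of $\nu$. The standard arguments for monotone contractions ([Ber12], Props. 2.1, 2.2, and 2.4) give $J^*\le J_\nu$, as well as

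$$T_\nu J\le J+\zeta v\quad\Rightarrow\quad J_\nu\le J+\frac{\zeta}{1-\alpha}v,\qquad \zeta\ge0,\tag{2.2}$$

$$\|J-J^*\|\le\frac{\|TJ-J\|}{1-\alpha}.\tag{2.3}$$

Fix $\epsilon,\delta\ge0$ with $\eta=\epsilon+2\alpha\delta>0$. An *improvement step at $J$* returns any policy $\mu$ such that, for some $\tilde J$,

$$\|\tilde J-J\|\le\delta,\qquad\|T_\mu\tilde J-T\tilde J\|\le\epsilon.\tag{2.4}$$

This is the error model of [Ber12], Eq. (5.2). By the contraction property, it implies

$$\|T_\mu J-TJ\|\le\eta.\tag{2.5}$$

**Mixing Method.** A policy $\mu^0$ is given. For $k=0,1,\dots$, the method selects a mixture $\nu^k$ of $\mu^0,\dots,\mu^k$, and receives $\mu^{k+1}$ from an improvement step at $J_{\nu^k}$. Its output is a mixture of the policies obtained. The method has *width* $W$ if each of its mixtures has at most $W$ positive weights. Width $\infty$ means no restriction.

The selection rule is arbitrary. It may be randomized, and it may use the exact problem data and unlimited computation.

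### Example 2.1 (Some Mixing Methods)

Approximate PI takes $\nu^k=\mu^k$. Conservative PI takes

$$\nu^{k+1}=(1-\theta_k)\nu^k+\theta_k\mu^{k+1},$$

where the stepsize $\theta_k$ may be constant, diminishing, or found by line search. Other mixing methods return to the best earlier policy, or reoptimize all the weights at each iteration.

## 3. SLIDING WINDOW POLICY ITERATION

For a positive integer $W$, consider the mixing method

$$\nu^k=\frac1W\big(\mu^k+\mu^{k-1}+\cdots+\mu^{k-W+1}\big),\tag{3.1}$$

where $\mu^j=\mu^0$ for $j<0$. Each iteration transfers weight from one old policy to the new one, as in pairwise variants of the Frank-Wolfe method [LaJ15]. The rule does not use $\epsilon$, $\delta$, $\alpha$, or $v$. Define

$$q_W=\frac{W+1}{2W},\qquad B_W=\frac{\eta}{1-\alpha}+q_W\frac{\alpha\eta}{(1-\alpha)^2},$$

with $q_\infty=1/2$. Then $B_1$ is the bound (1.1), and $B_\infty=(1-\alpha/2)B_1$.

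**Proposition 3.1: (Error Bound for Sliding Window PI)** Let Assumption 2.1 hold. The method (3.1) satisfies

$$\|J_{\nu^k}-J^*\|\le B_W+\alpha^{\lfloor k/W\rfloor}\|J_{\mu^0}-J^*\|,\qquad k=0,1,\dots.\tag{3.2}$$

**Proof:** We adapt the argument of [Ber12], Prop. 5.4. Write $J_k=J_{\nu^k}$ and $e_k=\|J_k-J^*\|$. By Eq. (2.5) and the inequality $T_{\mu^{k+1-W}}J_k\ge TJ_k$,

$$T_{\nu^{k+1}}J_k=J_k+\frac1W\big(T_{\mu^{k+1}}J_k-T_{\mu^{k+1-W}}J_k\big)\le J_k+\frac\eta Wv.$$

Hence, by Eq. (2.2),

$$J_{k+1}\le J_k+\frac{\eta}{W(1-\alpha)}v.\tag{3.3}$$

Since $J_k\ge J^*$, this gives $e_k\le e_0+\eta/(1-\alpha)$ for $k<W$, which proves (3.2) for these $k$.

Let $k\ge W$ and $1\le j\le W$. The policy $\mu^{k-j+1}$ was obtained at $J_{k-j}$. Using Eq. (3.3) $j$ times, and then Eqs. (2.1) and (2.5), we have

$$
\begin{aligned}
T_{\mu^{k-j+1}}J_k&\le T_{\mu^{k-j+1}}J_{k-j}+\frac{j\alpha\eta}{W(1-\alpha)}v\\
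&\le J^*+\left(\alpha e_{k-j}+\eta+\frac{j\alpha\eta}{W(1-\alpha)}\right)v.
\end{aligned}
$$

The average over $j$ of the left side is $T_{\nu^k}J_k=J_k$, and the average of $j/W$ is $q_W$. Therefore

$$e_k\le\frac\alpha W\sum_{j=1}^We_{k-j}+(1-\alpha)B_W.$$

Since $\lfloor(k-j)/W\rfloor\ge\lfloor k/W\rfloor-1$, Eq. (3.2) follows by induction. **Q.E.D.**

The gain in this proof comes from discarding old policies. With a constant stepsize $\theta$, the average that corresponds to $q_W$ is $\sum_{j\ge1}\theta(1-\theta)^{j-1}j\theta=1$, and the calculation gives back (1.1).

The policy that is finally used need not be randomized. Equations (2.5) and (2.2), together with $TJ_k\le J_k$, give $J_{\mu^{k+1}}\le J_k+\eta v/(1-\alpha)$. Applying $T_{\mu^{k+1}}$ to both sides yields

$$\|J_{\mu^{k+1}}-J^*\|\le\alpha e_k+\frac{\eta}{1-\alpha}.$$

So for large $W$ and $\alpha$ near 1, the policies $\mu^k$ themselves satisfy about half the bound (1.1).

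## 4. A MATCHING LOWER BOUND

**Proposition 4.1: (Optimality of the Sliding Window)** Let $\alpha\in(0,1)$, let $W$ be a positive integer or $\infty$, and let $K$ be a positive integer. There is a deterministic discounted problem with $2K+3$ states, an initial policy with error at most $B_1$, and a choice of improvement steps with the following property. For every mixing method of width $W$, the output after at most $K$ steps has error at least $B_W$. With countably many states and controls, the same holds for $K=\infty$.

The proof uses the following problem.

### Example 4.1 (An Optimal Control That Is Never Returned)

The states are $s$ and the pairs $(a,b)$, with $0\le a\le K$ and $b\in\{0,1\}$. The controls $u=0,\dots,K$ are available at every state, and there is one additional control $*$ at $s$.

- At $s$, control $*$ costs 0 and stays at $s$. Any other control $u$ costs $L>0$ and leads to $(u,1)$.
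- At $(a,b)$, a control $u\ge a$ costs $\eta$ and leads to $(a,1)$. A control $u<a$ costs 0 and leads to $(a,0)$.

Clearly $J^*(s)=0$. Let $\mu^k$ be the policy that applies control $k$ at every state.

**Lemma 4.1:** In Example 4.1, let $L=\alpha B+\eta$ for some $B>0$, and let $k<K$. Suppose that

$$J(s)\ge B,\qquad J(a,0)=J(a,1)\ge0\ \text{ for all }a,\qquad J(k+1,1)=0.\tag{4.1}$$

Then an improvement step at $J$ may return $\mu^{k+1}$.

**Proof:** Let $\tilde J=J-\delta$ at the states $(a,1)$, and $\tilde J=J+\delta$ at all other states. At $(a,b)$, the values of $H(\cdot,\cdot,\tilde J)$ for any two controls differ by at most $\eta-2\alpha\delta=\epsilon$.

At $s$, for $u\ne*$, we have $H(s,u,\tilde J)=L+\alpha J(u,1)-\alpha\delta$. This is smallest for $u=k+1$. Moreover,

$$H(s,k+1,\tilde J)-H(s,*,\tilde J)=L-\alpha J(s)-2\alpha\delta\le\epsilon.$$

Thus Eq. (2.4) holds. **Q.E.D.**

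**Proof of Prop. 4.1:** Take $L=\alpha B_W+\eta$. Let $\nu$ be a mixture of $\mu^0,\dots,\mu^k$ with at most $W$ positive weights. Then

$$J_\nu(a,0)=J_\nu(a,1)=\frac{\eta}{1-\alpha}\sum_{u\ge a}p_u,$$

which is zero for $a>k$. By symmetry and the Cauchy-Schwarz inequality,

$$\sum_ap_a\sum_{u\ge a}p_u=\frac12\Big(1+\sum_ap_a^2\Big)\ge q_W.\tag{4.2}$$

Consequently

$$J_\nu(s)\ge\alpha B_W+\eta+q_W\frac{\alpha\eta}{1-\alpha}=B_W.$$

So $\nu$ has error at least $B_W$, and if $k<K$, Lemma 4.1 allows the next step to return $\mu^{k+1}$. The claim follows by induction on $k$, for finite or infinite $K$. Finally, $0\le J^*\le J_{\mu^0}\le L+\alpha\eta/(1-\alpha)\le B_1$. **Q.E.D.**

Every policy that avoids the control $*$ has error at least $L=\alpha B_W+\eta$. Thus little can be gained by combining the returned policies at the end of the computation, even in a state-dependent or history-dependent way.

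### 4.1 Periodic and Optimistic Evaluation

The same example applies when other functions are submitted for improvement. Consider a nonstationary policy $\pi=\{\nu_0,\nu_1,\dots\}$ that uses the mixture $\nu_t$ at stage $t$. We call it *$\beta$-persistent* if

$$\sum_{t\ge1:\ \nu_t=\nu_0}\alpha^t\ge\beta.$$

**Proposition 4.2:** Let $0\le\beta\le\alpha/(1-\alpha)$. Consider a method that forms $\beta$-persistent policies from mixtures of at most $W$ of the policies obtained so far. Suppose that it takes improvement steps only at their cost functions, or at finite convex combinations, pointwise minima, or pointwise maxima of these. In Example 4.1, for suitable $L$ and a suitable choice of improvement steps, every such policy formed within $K$ steps has error at least

$$B=\frac{\eta(1+q_W\beta)}{1-\alpha}.$$

**Proof:** Take $L=\alpha B+\eta$. Let $\pi$ be such a policy, formed from $\mu^0,\dots,\mu^k$. Its controls $u_0,u_1,\dots$ are independent, so by Eq. (4.2),

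$$J_\pi(s)=L+\eta\sum_{t\ge1}\alpha^tP(u_t\ge u_0)\ge L+\eta q_W\beta=B.$$

For $k<K$, the other two conditions in (4.1) also hold. All three are preserved by convex combinations, minima, and maxima. The result follows from Lemma 4.1 by induction. **Q.E.D.**

Policies of period $m$ are $\beta$-persistent with $\beta=\alpha^m/(1-\alpha^m)$. For $W=1$ this gives $B=\eta/\big((1-\alpha)(1-\alpha^m)\big)$, which for $\epsilon=0$ is the upper bound of [ScL12]. For any $W$, it gives at least half this value.

Policies that use one mixture for their first $\ell$ stages, as in optimistic evaluation, are $\beta$-persistent with $\beta=(\alpha-\alpha^\ell)/(1-\alpha)$. So the order $(1-\alpha)^{-2}$ persists when $\ell$ is of order $1/(1-\alpha)$.

## 5. PROBLEMS OF FIXED SIZE

The size of Example 4.1 grows with the number of iterations. For methods of unrestricted width this is unavoidable, because a finite problem admits a mixture that plays the role of a converged policy. The use of randomization to obtain such fixed points goes back at least to de Farias and Van Roy [FaV00].

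**Proposition 5.1: (Attaining the Bound for Converged Policies)** Let Assumption 2.1 hold, and let $\mathcal M$ be finite. There is a mixing method, using exact knowledge of $H$ and $v$, that takes at most $|\mathcal M|$ improvement steps and outputs a mixture with error at most $\eta/(1-\alpha)$.

**Proof:** Let $\mathcal S$ be the set of policies obtained so far. For a mixture $\nu$ of these, let

$$g_\mu(\nu)=\|T_\mu J_\nu-TJ_\nu\|,\qquad\mu\in\mathcal S.$$

These functions are continuous in the weights, since $\|J_{\nu'}-J_\nu\|\le\|T_{\nu'}J_\nu-T_\nu J_\nu\|/(1-\alpha)$. Associate with $\nu$ the set of mixtures supported on $\arg\min_{\mu\in\mathcal S}g_\mu(\nu)$. This correspondence has nonempty convex values and a closed graph, so by Kakutani's theorem it has a fixed point $\nu$.

Take an improvement step at $J_\nu$. If the returned policy is new, add it to $\mathcal S$ and repeat. This can happen at most $|\mathcal M|-1$ times. Otherwise, Eq. (2.5) gives $\min_{\mu\in\mathcal S}g_\mu(\nu)\le\eta$. Then $g_\mu(\nu)\le\eta$ on the support of $\nu$, so

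$$\|J_\nu-TJ_\nu\|=\|T_\nu J_\nu-TJ_\nu\|\le\eta,$$

and Eq. (2.3) applies. **Q.E.D.**

With $N$ states and two controls per state, this method takes at most $2^N$ steps. We now show that exponentially many steps are needed even for a much weaker guarantee.

**Proposition 5.2: (Exponential Lower Bound)** There are absolute constants $c>0$, $\bar\alpha<1$, and $\bar N$ such that the following holds for all $\alpha\in[\bar\alpha,1)$ and $N\ge\bar N$. There is a discounted MDP with at most $N$ states and two controls per state, an initial policy with error at most $B_1$, and a rule for the improvement steps, such that for every mixing method, every mixture $\nu$ of the policies obtained within $e^{cN}$ steps satisfies

$$\|J_\nu-J^*\|\ge\frac{c\,\eta}{(1-\alpha)^2}.$$

The MDP is a stopping problem in which it is optimal to reject all offers forever. The approximation errors keep the prices of the offers moving, so every mixture accepts some offers that were once cheap and have since become expensive. This makes waiting look costly, and the next policy again accepts the offers that are currently cheap.

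The prices must move in a way that no mixture can bring to rest. We obtain this from a mapping without approximate fixed points, encoded in few states. The idea is related to the lower bounds for Brouwer fixed points of Hirsch, Papadimitriou, and Vavasis [HPV89] and Rubinstein [Rub16], although we do not use their results.

### 5.1 Three Lemmas

We use the following theorem of Lin and Sternfeld [LiS85]: *if $D$ is a closed, convex, noncompact subset of a Banach space, there is a Lipschitz mapping $F:D\mapsto D$ such that the distance between $y$ and $F(y)$ is bounded away from zero on $D$.* We apply it to

$$D=\Big\{y\in\ell_2\ \Big|\ y_j\ge0\text{ for all }j,\ \sum_jy_j\le1\Big\}.$$

We denote the Euclidean norm by $|\cdot|$, and the corresponding subset of $\Re^M$ by $D_M$.

**Lemma 5.1:** There are a scalar $\kappa>0$, a positive integer $m$, and a mapping $G:D\mapsto D$ with the following properties. The vector $mG(y)$ has integer components for all $y$. Moreover, for all $y_0,\dots,y_k\in D$ and probabilities $p_0,\dots,p_k$,

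$$z=\sum_ap_aG(y_a)\quad\Rightarrow\quad\sum_ap_a|z-y_a|^2\ge\kappa.$$

**Proof:** Let $F$ have Lipschitz constant $\Lambda$ and satisfy $|F(y)-y|\ge\rho>0$ on $D$. Let $m=\lceil4/\rho^2\rceil$.

We use Maurey's sampling argument [Pis81]. Consider a random vector that equals the $j$th unit vector with probability $F_j(y)$, and is zero with the remaining probability. The average of $m$ independent copies has mean square distance at most $1/m$ from $F(y)$. Let $G(y)$ be a realization within $\rho/2$ of $F(y)$. Then

$$\rho\le|F(z)-z|\le\sum_ap_a|F(z)-G(y_a)|\le\Lambda\sum_ap_a|z-y_a|+\frac\rho2.$$

By Jensen's inequality, we may take $\kappa=\rho^2/(4\Lambda^2)$. **Q.E.D.**

From now on, let $r=\lceil700/\kappa\rceil$. The next lemma represents exponentially many coordinates by $n$ linear functions.

**Lemma 5.2:** There is a constant $c_1>0$ such that for all sufficiently large $n$, with $M=\lfloor e^{c_1n}\rfloor$, there are integer vectors $\phi_1,\dots,\phi_n\in[-r,r]^M$ for which the functions

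$$h(y)=\ln\Big(\frac1n\sum_{i=1}^ne^{-\phi_i'y}\Big),\qquad\Delta(y,z)=h(y)+h(z)-2h\Big(\frac{y+z}2\Big)$$

satisfy

$$\Delta(y,z)\ge\frac r{10}|y-z|^2-4,\qquad\forall\ y,z\in D_M.\tag{5.1}$$

**Proof:** Let all components of the $\phi_i$ be independent, each a sum of $r$ independent random signs. Then

$$E\{e^{-\phi_i'y}\}=\prod_j(\cosh y_j)^r\ge1.$$

Choose $d\ge1$ with $\sum_{t>d}r^t/t!\le1/8$. There are at most $(M+1)^d$ monomials of degree at most $d$ in the components of $\phi_i$, and each is bounded in absolute value by $r^d$. By Hoeffding's inequality, the average over $i$ of a given monomial differs from its mean by more than $1/12$ with probability at most $2\exp\big(-n/(288r^{2d})\big)$. So for $c_1=1/(576\,d\,r^{2d})$ and large $n$, there is a realization in which all these differences are at most $1/12$. Fix it.

For $y\in D_M$, the power $(\phi_i'y)^t$ is a combination of monomials with nonnegative coefficients whose sum is at most 1. Also $|\phi_i'y|\le r$. Expanding the exponential gives

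$$\Big|e^{h(y)}-\prod_j(\cosh y_j)^r\Big|\le\frac{e-1}{12}+\frac28\le\frac12.$$

Since the product is at least 1, $h(y)$ is within 1 of $r\sum_j\ln\cosh y_j$. The second derivative of $\ln\cosh$ is at least $2/5$ on $[0,1]$, so

$$\ln\cosh y_j+\ln\cosh z_j-2\ln\cosh\frac{y_j+z_j}2\ge\frac{(y_j-z_j)^2}{10}.$$

Summing over $j$ gives (5.1). **Q.E.D.**

Note that $|h|\le r$ on $D_M$, and that $\Delta\ge0$ because $h$ is convex. Define a set of *offers* and their weights by

$$O=\{1,\dots,n\}\times\{-2r,\dots,2r\},\qquad\omega(i,l)=\frac{e^l}n.$$

For $y\in D_M$, let

$$R_y(i,l)=l+\phi_i'y+h(y),\qquad S_y=\{o\in O\mid R_y(o)\le0\}.$$

We view $R_y$ as a normalized price, and $S_y$ as the set of offers that are cheap at $y$. The next lemma shows that these offers are expensive on average at distant points.

**Lemma 5.3:** Let $y,z\in D_M$ and $S_y\subset S\subset O$. Then $\omega(S_y)\ge1/3$, and

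$$\sum_{o\in S}\omega(o)\big(R_z(o)-1\big)\ge\frac{\Delta(y,z)}3-21.\tag{5.2}$$

**Proof:** Let $t_i=-\phi_i'y-h(y)$. Then $R_y(i,l)=l-t_i$, $|t_i|\le2r$, and $\frac1n\sum_ie^{t_i}=1$. The offer $(i,\lfloor t_i\rfloor)$ belongs to $S_y$ and has weight at least $e^{t_i-1}/n$. Thus $\omega(S_y)\ge1/e>1/3$.

The positive part $\big(1-R_y(i,l)\big)^+$ vanishes unless $l=\lfloor t_i\rfloor+1-j$ for some $j\ge0$, and in that case it is at most $j+1$. Hence

$$\sum_{o\in O}\omega(o)\big(1-R_y(o)\big)^+\le e\sum_{j\ge0}(j+1)e^{-j}<7.\tag{5.3}$$

This holds at every point of $D_M$.

Let $w=(y+z)/2$, so that $R_z=2R_w-R_y+\Delta(y,z)$. On $S_y$, we have

$$R_z-1\ge\Delta(y,z)+2R_w-1\ge\Delta(y,z)-2(1-R_w)^+.$$

On $S\setminus S_y$, we have $R_z-1\ge-(1-R_z)^+$. Summing with the weights $\omega$, and using Eq. (5.3) at $w$ and at $z$, gives (5.2). **Q.E.D.**

### 5.2 The Construction

Define

$$\Omega=\omega(O)=\sum_{l=-2r}^{2r}e^l,\qquad\sigma=\frac1{3\Omega},\qquad A=\frac{\alpha\sigma}{1-\alpha}.$$

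Both $\Omega$ and $\sigma$ are absolute constants. Choose $\bar\alpha\in[1/2,1)$ so that $A\ge4r+2$ for $\alpha\ge\bar\alpha$. Let

$$\gamma=\frac{\alpha\eta}{2r(1-\alpha)},\qquad L=\gamma(A-r-1).$$

### Example 5.1 (A Stopping Problem with Moving Prices)

The states are the offers $(i,l)\in O$, and the *price states* $(i,j,b)$, with $1\le i\le n$, $1\le j\le2rm$, and $b\in\{0,1\}$.

- At $(i,j,b)$, control $u\in\{0,1\}$ costs $\eta u$ and leads to $(i,j,u)$.
- At $(i,l)$, the control *wait* costs 0 and leads to offer $o$ with probability $\omega(o)/\Omega$.
- At $(i,l)$, the control *accept* costs $L+\gamma(l-r)$ and leads to a uniformly chosen price state with first component $i$.

There are $n(4r+1+4rm)$ states. All costs are nonnegative, since $L\ge3r\gamma$. Waiting at all offers and applying control 0 at all price states is free, so $J^*=0$. The cost of any policy is at most $\eta/(1-\alpha)$ from a price state, and at most $L+3r\gamma\le2\gamma A$ from an offer. Both quantities are at most $B_1$.

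**Proof of Prop. 5.2:** Along with the policies $\mu^a$, we construct points $y_a\in D$. We take $y_0=0$, and each later point will be a convex combination of earlier points $G(y_a)$.

Since each $G(y)$ has at most $m$ nonzero components, the points $y_a$ and $G(y_a)$, $a\le K$, involve at most $m(K+1)$ coordinates. We number the coordinates in order of first appearance. Provided that

$$m(K+1)\le M,\tag{5.4}$$

we may then regard all these points as elements of $D_M$. The renumbering preserves distances and convex combinations, and it does not affect the MDP.

Say that a policy has *type $y$* if:

(i) It accepts all offers in $S_y$, and possibly others.

(ii) At $(i,j,b)$, it applies control 1 if and only if $j\le m\big(r+\phi_i'G(y)\big)$.

The threshold in (ii) is an integer between 0 and $2rm$. Let $\mu^0$ have type $y_0$.

Suppose that $\mu^0,\dots,\mu^k$ have types $y_0,\dots,y_k$. Let $\nu$ be any mixture of them, with weights $p_a$, and write

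$$J=J_\nu,\qquad z=\sum_ap_aG(y_a).$$

We will show that $\nu$ has large error, and that an improvement step at $J$ may return a policy of type $z$.

*The cost of accepting.* The values $J(i,j,0)$ and $J(i,j,1)$ both equal $\eta/(1-\alpha)$ times the probability that $\nu$ applies control 1 at these states. By (ii), their average over $j$ is

$$\frac{\eta}{1-\alpha}\cdot\frac{r+\phi_i'z}{2r}.$$

Therefore, at an offer $o=(i,l)$,

$$H(o,\text{accept},J)=L+\gamma(l+\phi_i'z)=C+\gamma\big(R_z(o)-1\big),\tag{5.5}$$

where $C=L+\gamma\big(1-h(z)\big)$. Since $|h(z)|\le r$,

$$0<\gamma(A-2r)\le C\le\gamma A.\tag{5.6}$$

*The cost of waiting.* Let $\bar J=\sum_o\omega(o)J(o)/\Omega$, so that $H(o,\text{wait},J)=\alpha\bar J$. Let $S^a$ be the set of offers accepted by $\mu^a$. By (i) and Lemmas 5.1-5.3,

$$\sum_ap_a\sum_{o\in S^a}\omega(o)\big(R_z(o)-1\big)\ge\frac13\Big(\frac{r\kappa}{10}-4\Big)-21>0.\tag{5.7}$$

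Also, the acceptance probability $\tau=\sum_ap_a\omega(S^a)/\Omega$ is at least $\sigma$. We average the equation $J=T_\nu J$ over the offers, with probabilities $\omega/\Omega$. Using Eqs. (5.5) and (5.7), we obtain

$$\bar J\ge\tau C+(1-\tau)\alpha\bar J.$$

Together with Eq. (5.6), this yields

$$\alpha\bar J\ge C-\frac{(1-\alpha)C}{1-\alpha+\alpha\tau}\ge C-\frac CA\ge C-\gamma.\tag{5.8}$$

*The error of $\nu$.* By Eqs. (5.6) and (5.8), and since $A\ge4r+2$ and $\alpha\ge1/2$,

$$\|J-J^*\|\ge\bar J\ge\gamma(A-2r-1)\ge\frac{\gamma A}2\ge\frac{\sigma}{16r}\cdot\frac{\eta}{(1-\alpha)^2}.\tag{5.9}$$

*The next policy.* Let $\tilde J=J$ at the offers, $\tilde J=J+\delta$ at the states $(i,j,0)$, and $\tilde J=J-\delta$ at the states $(i,j,1)$.

At a price state, the values of $H(\cdot,\cdot,\tilde J)$ for the two controls differ by $\eta-2\alpha\delta=\epsilon$. So either control may be returned, and we choose according to (ii) with $y=z$.

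At an offer, the perturbations cancel, so $H(o,\cdot,\tilde J)=H(o,\cdot,J)$. There we choose an exact minimizer, and accept in case of a tie. For $o\in S_z$, Eqs. (5.5) and (5.8) give

$$H(o,\text{accept},J)\le C-\gamma\le H(o,\text{wait},J).$$

The resulting policy satisfies Eq. (2.4) and has type $z$.

When the method selects $\nu^k=\nu$, we return this policy as $\mu^{k+1}$ and set $y_{k+1}=z$. By induction, Eq. (5.9) holds for every mixture of $\mu^0,\dots,\mu^K$, whenever $K$ satisfies Eq. (5.4).

Finally, take $n=\lfloor N/(4r+1+4rm)\rfloor$. Since $M=\lfloor e^{c_1n}\rfloor$, there is an absolute constant $c\in\big(0,\sigma/(16r)\big]$ such that Eq. (5.4) holds for all $K\le e^{cN}$ and all sufficiently large $N$. **Q.E.D.**

## 6. STOCHASTIC SHORTEST PATH PROBLEMS

Consider a stochastic shortest path problem with finitely many states and controls, in which all policies are proper. Let $v(i)$ be the maximal expected number of stages to termination from state $i$, and suppose that $\bar v=\max_iv(i)>1$. Then Assumption 2.1 holds with weight $v$ and $\alpha=1-1/\bar v$ ([BeT96], Prop. 2.2). The bound of [Ber12], Prop. 7.2, for approximate PI is $\eta\bar v^2$.

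**Proposition 6.1:** With all errors measured in the norm with weight $v$, the method (3.1) satisfies

$$\limsup_{k\to\infty}\|J_{\nu^k}-J^*\|\le\eta\left(\frac{\bar v(\bar v+1)}2+\frac{\bar v(\bar v-1)}{2W}\right).$$

The lower bounds of Props. 4.1 and 5.2 also hold within this class of problems, with $\alpha=1-1/\bar v$ and one additional state, the destination.

**Proof:** The displayed bound is $B_W$, so the first claim follows from Prop. 3.1.

For the second claim, construct Example 4.1 or 5.1 with errors $\bar v\epsilon$ and $\bar v\delta$. Replace discounting by termination with probability $1-\alpha$ at each stage. This leaves $H$ unchanged, makes all policies proper, and gives $v\equiv\bar v$. The weighted norm is the sup-norm divided by $\bar v$, so the errors and the lower bounds are all divided by $\bar v$, as required. **Q.E.D.**

## 7. CONCLUSIONS

We have determined what state-independent mixing of stationary policies can do for the worst-case error of approximate PI. When the number of iterations is independent of the problem size, the bound $\eta/(1-\alpha)^2$ can be multiplied by any factor greater than $1-\alpha/2$, and by no factor smaller than $1-\alpha/2$. A sliding window is optimal for every finite width. On finite problems the bound for converged policies is attainable, but improving the order $(1-\alpha)^{-2}$ can require a number of iterations exponential in the number of states, even with two controls.

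Two questions remain open. The constant in Prop. 5.2 is small and not explicit, and we do not know whether it takes exponentially many iterations to go slightly below $B_\infty$. Also, Prop. 4.2 does not determine the best order of the error when mixtures are evaluated with only a few value iterations.
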